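# Spectral Learning of Finite State Transducers without Alignments: Deletions Are Easy, Expansions Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balle, Quattoni and Carreras showed that full-rank probabilistic Finite-State Transducers (FSTs) can be learned in polynomial time from aligned input-output pairs. For sequences of unequal length they add special output symbols, standing for an empty emission or for two letters. We ask which of these symbols the learner needs to see. For long i.i.d. inputs, and assuming that noisy parity is hard, we show that full-rank FSTs can be learned without alignments exactly when all the allowed non-empty emissions have one length. The positive half is an unconditional spectral algorithm that recovers every parameter of an FST with unknown, state-dependent deletion probabilities. It needs no genericity, mixing or sparsity assumption, and it appears to be new even for hidden Markov models. The negative half holds even for FSTs that can be learned from aligned data by counting.

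## 1 Introduction

A probabilistic Finite-State Transducer (FST) maps an input sequence to a distribution over output sequences through a chain of hidden states. Building on spectral methods for Hidden Markov Models (HMMs) [5,8,12], Balle, Quattoni and Carreras [2] proved that FSTs satisfying natural rank conditions are PAC learnable. Their theorem concerns *aligned* data, with one observed output symbol per input symbol.

Their application to transliteration is not of this kind. Following [11], they let each step emit zero, one or two letters. The data show only the concatenation of these emissions, so they give all alignments equal weight, a step that the theorem does not cover. Two different things are hidden here: *deletions*, where a step emits nothing, and *expansions*, where it emits an extra letter. Does the guarantee survive hiding either one?

The closest earlier work is by Bailly, Carreras and Quattoni [1]. They formulate learning from unaligned pairs as rank minimization over Hankel matrices, prove identifiability results, and propose a convex relaxation. To our knowledge, no polynomial PAC bound is known for that method. For HMMs, Perets, Kozdoba and Mannor [13] study deletions at unknown positions. They invert a known constant deletion rate in closed form, and give Gibbs samplers for state-dependent rates that are at least partly known. Barsotti et al. [3] recover a Markov chain observed after i.i.d. gaps of unknown law, using known zeros of its transition matrix.

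In this paper we show that deletions can be hidden and expansions cannot. One might expect the opposite, since a deletion destroys an observation while an expansion only hides a boundary. Moreover, the short output prefixes used by spectral methods say almost nothing about deletion rates. Our algorithm obtains these rates from a linear system that relates the number of missing letters to the effect of removing one more. The main work is to prove that this system is well conditioned for *every* full-rank FST, including those whose state chain is periodic, reducible or slowly mixing.

Section 2 defines the model and Section 3 presents the algorithm. Section 4 states the results and analyzes the algorithm. Section 5 proves the hardness result, and Section 6 concludes.

## 2 Transducers with Hidden Alignments

Let $\mathcal X$ be an input alphabet of size $k$, and let $\mathcal Y$ be an output alphabet. Fix a finite set $\Lambda$ of non-negative integers, at least one of them positive. A *block* is a word over $\mathcal Y$ whose length lies in $\Lambda$. We write $\diamond$ for the empty word and $l$ for the number of non-empty blocks. The theorem of [2] concerns $\Lambda=\{1\}$, while their transliteration model has $\Lambda=\{0,1,2\}$.

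An FST with $m$ states has an initial distribution $\alpha$, a transition matrix $T_a$ for each $a\in\mathcal X$, and an emission matrix $O$, where $O(w,i)$ is the probability that state $i$ emits block $w$. We take $\alpha$ to be a row vector and the $T_a$ to be row-stochastic. On input $x=x_1\cdots x_t$ the FST draws $h_1\sim\alpha$. At step $s$ it emits $w_s\sim O(\cdot,h_s)$ and moves to $h_{s+1}\sim T_{x_s}(h_s,\cdot)$. Only $x$ and the concatenation $y=w_1\cdots w_t$ are observed. Thus

$$\mathbb P(y|x)=\sum_{w_1\cdots w_t=y}\alpha\,D_{w_1}T_{x_1}\cdots D_{w_t}T_{x_t}\mathbf 1 , \tag{1}$$

where $D_w$ is the diagonal matrix holding row $w$ of $O$. For a vector $u$, we also write $D_u$ for the diagonal matrix holding $u$.

The input distribution $\mathbb D$ draws $t$ symbols independently with probabilities $p_a$. As in [2], let $T=\sum_a p_aT_a$ and $\mu=\min_a p_a$. Averaged over the input, $h_1,h_2,\dots$ is a Markov chain with matrix $T$. Let $O'\in\mathbb R^{l\times m}$ consist of the rows of $O$ for non-empty blocks.

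**Assumptions.** For some $0<\sigma\le1/2$: (1) $l\ge m$ and the $m$th singular value of $O'$ is at least $\sigma$, (2) every entry of $\alpha$ is at least $\sigma$, (3) the $m$th singular value of $T$ is at least $\sigma$, (4) $\mu>0$.

These are the assumptions of [2] in quantitative form, except that the empty block, which is no longer observed, does not count towards the rank.

## 3 A Spectral Learning Algorithm

In this section $\Lambda$ has one positive element. The output then splits uniquely into non-empty blocks, which we call *letters*. Each step emits one of $l$ letters or nothing.

Let $q_i$ be the probability that state $i$ emits a letter, and put $Q=D_q$, so that $D_\diamond=I-Q$. Let $\bar O=O'Q^{-1}$. Its column $\bar o_i$ is the distribution of the letter emitted by state $i$, given that there is one. By Assumption 1, $q_i\ge\sigma$ and the $m$th singular value of $\bar O$ is at least $\sigma$. Hence there is a vector $r\in\mathbb R^l$ with

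$$\bar o_i^\top r=\frac{1-q_i}{q_i}\quad\text{for all } i,\qquad \|r\|_\infty\le\sqrt m\,\sigma^{-2}\le\sigma^{-3}. \tag{2}$$

Our first lemma gives linear equations for $r$. It is a version for words of the Stein identity for the binomial distribution [7]. Write $y\setminus j$ for $y$ with its $j$th letter removed.

**Lemma 1.** *For every function $f$ on words,*

$$\mathrm E\Big[\sum_{j=1}^{|y|}r(y_j)\,f(y\setminus j)\Big]=\mathrm E\big[(t-|y|)\,f(y)\big]. \tag{3}$$

*Proof.* Let $y^{(s)}$ be the concatenation of all blocks except $w_s$, and set $r(\diamond)=0$. The two random variables in (3) equal $\sum_s r(w_s)f(y^{(s)})$ and $\sum_s 1[w_s=\diamond]f(y^{(s)})$. Given the states, $w_s$ is independent of $y^{(s)}$, and both $r(w_s)$ and $1[w_s=\diamond]$ have mean $1-q_{h_s}$. □

We use three kinds of test function $f$, for all letters $b,b'$: the number of occurrences of $b$, the indicator of beginning with $b$, and the indicator of beginning with $bb'$. For these tests define

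$$M(f,b)=\mathrm E\Big[\sum_{j:\,y_j=b}f(y\setminus j)\Big],\qquad \nu(f)=\mathrm E\big[(t-|y|)f(y)\big]. \tag{4}$$

Both can be estimated from unaligned pairs, and Lemma 1 says that $Mr=\nu$.

### 3.1 Recovering the FST parameters

Suppose for a moment that the input continues forever. Let $\tau_1<\tau_2<\cdots$ be the steps that emit a letter, and call $v_j=h_{\tau_j}$ the *visible states*. They form a Markov chain with initial distribution $\beta$ and transition matrix $K$, where

$$F=(I-D_\diamond T)^{-1}Q,\qquad \beta=\alpha F,\qquad K=TF. \tag{5}$$

Indeed, $F(i,i')$ is the probability that the first visible state is $i'$ when the chain starts at $i$. For a constant deletion rate, this formula for $K$ appears in [13].

Equation (5) explains why prefixes are not enough. When $k=1$, the deletion-free model $(\beta,\bar O,K)$ has the same distribution of infinite outputs as the target.

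Let $Z_a(b,b',b'')$ be the probability that the infinite output begins with $bb'b''$, given $x_1=a$. We also allow the index $a=*$, meaning no conditioning, and set $T_*=T$. Conditioning on $v_2$ gives

$$Z_*=\sum_{i=1}^m(\bar OD_\beta Ke_i)\otimes\bar o_i\otimes(\bar OK^\top e_i). \tag{6}$$

Simultaneous diagonalization [4,5] finds the $m$ terms of this sum. Summing the $i$th term over its first and third indices gives $(\beta K)_i\,\bar o_i$, and normalizing gives $\bar o_i$.

Let $P_a$ be $Z_a$ summed over its third index. Then $W_a=\bar O^+P_a(\bar O^+)^\top$ is the joint distribution of $(v_1,v_2)$ given $x_1=a$, and $\beta_a=(W_a\mathbf 1)^\top$ is that of $v_1$. In particular, $\beta=\beta_*$ and $K=D_\beta^{-1}W_*$. From (2) and (5) we obtain

$$q_i=\frac1{1+\bar o_i^\top r},\qquad T=(D_\diamond+QK^{-1})^{-1},\qquad F=T^{-1}K,\qquad\alpha=\beta F^{-1}. \tag{7}$$

Separating the cases $\tau_1=1$ and $\tau_1>1$ shows that $W_a=D_{\alpha Q}T_aF+D_{\beta_a-\alpha Q}K$. Hence

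$$T_a=D_{\alpha Q}^{-1}\big(W_a-D_{\beta_a-\alpha Q}K\big)F^{-1}. \tag{8}$$

Call this computation `Recover`$(Z,r)$. On approximate data, it ends by clipping each $q_i$ to $[\sigma,1]$ and replacing $\alpha$, each $\bar o_i$ and each row of each $T_a$ by an $\ell_1$-nearest probability vector. It returns a parameter set $\theta=(\alpha,O,(T_a)_{a\in\mathcal X\cup\{*\}})$.

A sample gives access only to the analogous probabilities $Z^t$ for inputs of length $t$. The difference $\Delta(\theta)=Z-Z^t$ comes from outputs with fewer than three letters. It is defined for any parameter set, by using $T_a$ at the first step and $T_*$ afterwards, and can be computed by matrix inversion and dynamic programming. The algorithm in Fig. 1 corrects for it iteratively.

> **Algorithm** `LearnDeletions`
>
> **Input:** $n$ unaligned pairs with inputs of length $t$, and the values $m,\sigma,\delta$
>
> **Output:** an FST $\widehat\theta$
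>
> 1. Compute empirical estimates $\widehat M$, $\widehat\nu$ and $\widehat Z^t$.
> 2. Find $\widehat r$ minimizing $\|\widehat M\widehat r-\widehat\nu\|_\infty$ subject to $\|\widehat r\|_\infty\le\sigma^{-3}$.
> 3. Set $\widehat\Delta=0$. Repeat $\lceil\log_2n\rceil+1$ times: set $\widehat\theta=$ `Recover`$(\widehat Z^t+\widehat\Delta,\widehat r)$, and then $\widehat\Delta=\Delta(\widehat\theta)$.

**Fig. 1.** Learning an FST with hidden deletions. Step 2 is a linear program. The calls to `Recover` are amplified as in Lemma 5, with total failure probability $\delta/2$.

## 4 Theoretical Analysis

We first fix the learning model and state the results. We then prove the guarantee for `LearnDeletions`.

### 4.1 Learning Model

The learner receives $m$, $\sigma$, and independent pairs $(x,y)$ with $x\sim\mathbb D$ and $y\sim\mathbb P(\cdot|x)$. It outputs a function $\widehat{\mathbb P}(y|x)$ that can be evaluated in polynomial time. We use the loss of [2]:

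$$d_{\mathbb D}(\mathbb P,\widehat{\mathbb P})=\mathrm E_{x\sim\mathbb D}\sum_y\big|\mathbb P(y|x)-\widehat{\mathbb P}(y|x)\big|. \tag{9}$$

We call $\Lambda$ *learnable without alignments* if there are a constant $C$ and an algorithm with the following property. Whenever Assumptions 1–4 hold and $t\ge(l/\sigma)^C$, the algorithm achieves loss at most $\epsilon$ with probability $1-\delta$, in time polynomial in $l,t,1/\sigma,1/\mu,1/\epsilon$ and $1/\delta$.

### 4.2 Results

For two parameter sets, let $\operatorname{dist}(\theta,\theta')$ be the largest $\ell_1$ distance between corresponding initial, emission or transition distributions, minimized over relabelings of the states.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Suppose that $\Lambda$ has one positive element, that Assumptions 1–4 hold, and that $t\ge(l/\sigma)^C$. For any $0<\epsilon,\delta<1$, given*

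$$n\ge\Big(\frac l\sigma\Big)^{C}\frac{t^6}{\mu\epsilon^2}\log\frac{2k}\delta \tag{10}$$

*unaligned pairs,* `LearnDeletions` *runs in polynomial time and, with probability at least $1-\delta$, returns an FST with $\operatorname{dist}(\widehat\theta,\theta)\le\epsilon/(2t)$. In that case $\sum_y|\mathbb P(y|x)-\widehat{\mathbb P}(y|x)|\le\epsilon|x|/t$ for every $x\in\mathcal X^*$, and so $d_{\mathbb D}(\mathbb P,\widehat{\mathbb P})\le\epsilon$.*

The *noisy parity problem* asks for an unknown $\chi\in\{0,1\}^d$, given examples $(\bar x,\langle\chi,\bar x\rangle\bmod2)$ with $\bar x$ uniform and each label flipped independently with probability $1/8$. It is widely conjectured to have no randomized polynomial-time algorithm.

**Theorem 2.** *If some $\Lambda$ with at least two positive elements is learnable without alignments, then noisy parity can be solved in randomized polynomial time. This holds even if the learner only handles binary inputs and FSTs whose states deterministically emit distinct non-empty blocks.*

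**Corollary 1.** *If noisy parity is hard, then $\Lambda$ is learnable without alignments if and only if it has exactly one positive element.*

Thus $\{0,1\}$ is learnable, while $\{1,2\}$ and $\{0,1,2\}$ are not.

The length required in Theorem 1 does not depend on $\epsilon$. The parameters are therefore identified exactly by the unaligned distribution at a single input length, although an example with no deletion may be exponentially rare. If the training data have several lengths, one can run the algorithm on any sufficiently large length that occurs often enough.

With $k=1$, Theorem 1 learns a full-rank HMM together with its state-dependent deletion probabilities, given the original length of the sequences. It requires no knowledge of the rates, in contrast to [13], and no knowledge of forbidden transitions, in contrast to [3].

### 4.3 Proofs

We write $A\lesssim B$ when $A\le(l/\sigma)^cB$ for an absolute constant $c$. This absorbs constants and powers of $m$. For matrices, $\|\cdot\|_\infty$ is the operator norm induced by $\ell_\infty$, and $\|\cdot\|_{\max}$ is the largest absolute entry. Products and absolute values of vectors in $\mathbb C^m$ are taken entrywise.

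The central claim is Lemma 4, which says that the system $Mr=\nu$ determines $\bar O^\top r$ stably. Lemmas 2 and 3 take the place of a mixing assumption in its proof.

Let $\Omega$ be the set of roots of unity of order at most $m+1$. It has at most $(m+1)^2$ elements, and distinct elements are at distance at least $4/(m+1)^2\ge1/m^2$. We will also use the entrywise inequality

$$e_i^\top T^N=(e_i^\top T^{N-j})\,T^j\le\mathbf 1^\top T^j\qquad(0\le j\le N). \tag{11}$$

The next lemma shows that, after many steps, a function of $T$ is controlled by its values on $\Omega$. Its first step adapts a cycle argument known for doubly stochastic matrices [9]. We also use the theorem of Crouzeix and Palencia [6]: for an operator $A$ on a finite-dimensional Hilbert space, $\|\Phi(A)\|\le(1+\sqrt2)\max_{W(A)}|\Phi|$ whenever $\Phi$ is holomorphic near the numerical range $W(A)=\{\langle Ag,g\rangle:\|g\|=1\}$.

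**Lemma 2.** *Let $N\ge1$ be an integer and $\gamma=1+1/N$. If $f$ is holomorphic near the disc $|z|\le\gamma$ and $|f'|\le B$ on that disc, then*

$$\|T^{2N}f(T)\|_\infty=O\Big(\sqrt m\,\big(\max_\Omega|f|+m^2B/N\big)\Big). \tag{12}$$

*Proof.* Let $A=T/\gamma$ and $\pi=\sum_{j\ge0}\mathbf 1^\top A^j$. Then $\pi$ is positive, $\pi A=\pi-\mathbf 1^\top$, and $\sum_i\pi_i=m(N+1)$. Equip $\mathbb C^m$ with the inner product weighted by $\pi$.

We claim that $W(A)$ lies in the convex hull of $\Omega$. Add a vertex $0$ to the states. Put flow $\pi_iA(i,i')$ on the edge $(i,i')$, flow $\pi_i(1-1/\gamma)$ on $(i,0)$, and flow $1$ on $(0,i)$. This is a circulation with total flow $\pi_i$ through state $i$. It is therefore a non-negative combination of simple cycles, each of length at most $m+1$.

Extend $g\in\mathbb C^m$ by $g_0=0$. A cyclic shift is a normal operator whose eigenvalues are roots of unity. So the sum of $\overline{g_i}\,g_{i'}$ over the edges of one cycle equals the sum of $|g_i|^2$ over its vertices, times a point of the hull. Adding over the weighted cycles proves the claim.

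Next let $z=\sum_\omega\lambda_\omega\omega$ be a point of the hull, at distance $d$ from $\Omega$. Then

$$1-|z|^2=\frac12\sum_{\omega,\omega'}\lambda_\omega\lambda_{\omega'}|\omega-\omega'|^2\ge\frac1{2m^2}\sum_\omega\lambda_\omega|\omega-z|\ge\frac d{2m^2}.$$

Hence $\Phi(z)=(\gamma z)^Nf(\gamma z)$ satisfies

$$|\Phi(z)|\le e^{1-Nd/(4m^2)}\big(\max_\Omega|f|+B(d+1/N)\big)=O\big(\max_\Omega|f|+m^2B/N\big).$$

By [6], the same bound holds for the $\pi$-weighted operator norm of $\Phi(A)=T^Nf(T)$.

Finally, summing (11) over $0\le j\le N$ and using $T^j\le eA^j$ gives $(N+1)\,e_i^\top T^N\le e\pi$. By Jensen's inequality, $\|T^Ng\|_\infty^2\le e\|g\|_\pi^2/(N+1)$ for every $g$. Also $\|g\|_\pi^2\le m(N+1)\|g\|_\infty^2$. Composing the three bounds gives (12). □

For $g\in\mathbb C^m$ write $S_g=\sum_{s=1}^tg(h_s)$. The next lemma extracts the information carried by the letter-count tests.

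**Lemma 3.** *Let $t\ge2^{16}$, and let $\psi\in\mathbb R^m$ satisfy $\|\psi\|_\infty\le1$. Suppose that*

$$\big|\mathrm E[S_\psi S_g]-\mathrm E[S_{\psi g}]\big|\le1\quad\text{for all } g\in\mathbb C^m\text{ with }\|g\|_\infty\le1. \tag{13}$$

*Then $\|T^j\psi\|_\infty\lesssim t^{-1/8}$ for all $j\ge t/2$.*

*Proof.* Taking $g=\psi$ gives $\mathrm E[S_\psi^2]\le t+1$. Put $\rho=t^{-3/4}$ and $N_0=\lceil t/8\rceil$. For $\omega\in\Omega$ define

$$R_\omega(z)=\frac{\rho}{1-(1-\rho)\overline\omega z},\qquad g_\omega=R_\omega(T)\psi .$$

The power series of $R_\omega$ shows that $\|R_\omega(T)\|_\infty\le1$. Moreover,

$$g_\omega=\rho\psi+(1-\rho)\overline\omega\,Tg_\omega,\qquad\|(T-\omega I)R_\omega(T)\|_\infty\le2\rho. \tag{14}$$

Since $1/N_0\le\rho/2$, we have $|R_\omega'|\le4/\rho$ on the disc $|z|\le1+1/N_0$. Also $R_\omega(\omega)=1$, while $|R_\omega(\omega')|\le2\rho/|\omega-\omega'|\lesssim\rho$ for every other $\omega'\in\Omega$.

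We show that $\|T^{N_0}g_\omega\|_\infty\lesssim t^{-1/8}$ for every $\omega\in\Omega$.

*Case $\omega\ne1$.* Write $g=g_\omega$ and $\bar\alpha=\frac1t\sum_{j<t}\alpha T^j$, so that $\mathrm E[S_u]=t\,\bar\alpha u$ for every $u$. Telescoping gives $\bar\alpha T|g|^2\le\bar\alpha|g|^2+1/t$. Multiply the identity in (14) by $\overline g$, apply $\bar\alpha$, and use $2|g||Tg|\le|g|^2+T|g|^2$. This yields

$$\bar\alpha|g|^2\le|\bar\alpha(\psi g)|+\frac1{\rho t}. \tag{15}$$

The sum $X=\sum_{s=1}^t\big(g(h_{s+1})-(Tg)(h_s)\big)$ has orthogonal martingale increments. Since $\|Tg-\omega g\|_\infty\le2\rho$, we get

$$\mathrm E|X|^2=t\,\bar\alpha\big(T|g|^2-|Tg|^2\big)\le1+4\rho t,\qquad|X-(1-\omega)S_g|\le2+2\rho t.$$

Hence $(\mathrm E|S_g|^2)^{1/2}\lesssim\rho t=t^{1/4}$. By (13) and Cauchy–Schwarz, $t\,|\bar\alpha(\psi g)|\lesssim t^{3/4}$. Then (15) gives $\bar\alpha|g|^2\lesssim t^{-1/4}$.

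Averaging (11) over $j<N_0$ and using $\mathbf 1^\top\le\alpha/\sigma$ shows that $e_i^\top T^{N_0}\le8\bar\alpha/\sigma$. By Jensen's inequality, $\|T^{N_0}g\|_\infty\lesssim t^{-1/8}$.

*Case $\omega=1$.* Let $H(z)=\frac1t\sum_{j<t}z^j$. The $i$th entry of $tH(T)\psi$ is $\mathrm E[S_\psi\mid h_1=i]$, whose absolute value is at most $\sqrt{(t+1)/\sigma}$. So $\|H(T)\psi\|_\infty\lesssim t^{-1/2}$. Put $J=\lceil t^{1/8}\rceil$ and $N_1=Jt$. We have

$$I-T^{2N_1}=(I-T)\cdot tH(T)\cdot\sum_{j<2J}T^{jt}.$$

Together with (14), this gives $\|(I-T^{2N_1})g_1\|_\infty\lesssim\rho J\sqrt t\lesssim t^{-1/8}$.

The function $f=R_1-H$ vanishes at $1$ and satisfies $|f|\lesssim\rho$ on $\Omega$. Its derivative is $O(t)$ on the disc $|z|\le1+1/N_1$. Lemma 2 therefore gives

$$\|T^{2N_1}g_1\|_\infty\le\|T^{2N_1}f(T)\psi\|_\infty+\|H(T)\psi\|_\infty\lesssim\rho+1/J+t^{-1/2}.$$

Adding the two estimates gives $\|g_1\|_\infty\lesssim t^{-1/8}$, and hence the same bound for $T^{N_0}g_1$.

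*Conclusion.* The function $f=1-\sum_\omega R_\omega$ satisfies $|f|\lesssim\rho$ on $\Omega$, and $|f'|\lesssim1/\rho$ on the disc $|z|\le1+1/N_0$. By Lemma 2 and the two cases,

$$\|T^{2N_0}\psi\|_\infty\le\|T^{2N_0}f(T)\psi\|_\infty+\sum_\omega\|T^{2N_0}g_\omega\|_\infty\lesssim\rho+\frac1{\rho t}+t^{-1/8}.$$

The lemma follows because $2N_0\le t/2$ and $\|T\|_\infty=1$. □

We now combine this with the prefix tests. From (5) we have $F^{-1}=Q^{-1}(I-D_\diamond T)$ and $K^{-1}=F^{-1}T^{-1}$. Thus

$$\|F^{-1}\|_\infty\lesssim1,\qquad\|K^{-1}\|_\infty\lesssim1,\qquad\beta_i\ge\alpha_iq_i\ge\sigma^2. \tag{16}$$

**Lemma 4.** *If $t$ exceeds a suitable fixed power of $l/\sigma$, then $\|\bar O^\top u\|_\infty\lesssim\|Mu\|_\infty$ for every $u\in\mathbb R^l$.*

*Proof.* Put $\varphi=\bar O^\top u$, $\psi=Q\varphi$ and $\eta=\|Mu\|_\infty$. By scaling we may assume $\|\varphi\|_\infty=1$. We must show $1\lesssim\eta$.

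Let $v=v_1\cdots v_{|y|}$ be the visible states of the first $t$ steps. For a function $f$ on state sequences, define

$$L(f)=\mathrm E\sum_{j=1}^{|v|}\varphi(v_j)f(v\setminus j).$$

Given $v$, the letters are independent, $u(y_j)$ has mean $\varphi(v_j)$, and $\bar O^+(i,y_j)$ has mean $1[v_j=i]$. Suppose that $f$ counts a state, or is the indicator of a prefix of one or two states. Then $L(f)$ is a linear combination of entries of $Mu$, with coefficients of total absolute value at most $(l/\sigma)^2$. So $|L(f)|\lesssim\eta$.

When $f$ counts state $i$,

$$L(f)=q_i\,\mathrm E\sum_{s\ne s'}\psi(h_s)\,1[h_{s'}=i].$$

Multiplying by $g_i/q_i$ and summing over $i$ shows that the left side of (13) is $\lesssim\eta$. If (13) fails, then $1\lesssim\eta$ and we are done. Otherwise Lemma 3 gives

$$\zeta:=\sup_{j\ge t/2}\|T^j\psi\|_\infty\lesssim t^{-1/8}.$$

Let $L_i$ and $L_{ii'}$ be the values of $L$ on the indicators of the prefixes $i$ and $ii'$, and let $U=\sum_{j=1}^tT^j\psi$. We claim that, up to errors $\lesssim\zeta+1/t$,

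$$\begin{aligned}L_i&\approx(\beta D_\varphi K)_i+\beta_iU_i,\\ L_{ii'}&\approx(\beta D_\varphi K)_iK_{ii'}+\beta_i(KD_\varphi K)_{ii'}+\beta_iK_{ii'}U_{i'}.\end{aligned} \tag{17}$$

To see this, let $d\in\{1,2\}$ be the length of the prefix, and view the run as the start of an infinite one. Each step emits a letter with conditional probability at least $\sigma$, so $\mathrm E[\tau_3^2]\lesssim1$.

The terms $j\le d$ of $L$ involve only $v_1,v_2,v_3$. Evaluating them on the infinite run changes their mean by at most $2\Pr[\tau_3>t]\lesssim1/t$. This produces the terms of (17) that contain $D_\varphi$.

The terms $j>d$ contribute only when $v$ itself has the given prefix. Given the run up to a step $\tau_d\le t$, the mean of $\sum_{j>d}\varphi(v_j)$ is $\sum_{j=1}^{t-\tau_d}(T^j\psi)(v_d)$. If $\tau_d>t$, the contribution is zero. Replacing this quantity by $U(v_d)$ costs at most $\zeta\tau_d$ when $\tau_d\le t/2$, and at most $t$ otherwise. The total error is at most $\zeta\,\mathrm E[\tau_d]+4\,\mathrm E[\tau_d^2]/t$. This proves (17).

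Subtract $K_{ii'}$ times the first line of (17) from the second, and divide by $\beta_i$. We obtain

$$\|KD_\varphi K+KD_U-D_UK\|_{\max}\lesssim\eta+t^{-1/8}.$$

Multiplying by $K^{-1}$ on both sides and using (16) gives

$$\|D_\varphi+D_UK^{-1}-K^{-1}D_U\|_{\max}\lesssim\eta+t^{-1/8}.$$

The commutator of a diagonal matrix with any matrix has zero diagonal, so $U$ disappears from the diagonal entries. Hence $1=\|\varphi\|_\infty\lesssim\eta+t^{-1/8}$. For $t$ above a fixed power of $l/\sigma$, this gives $1\lesssim\eta$. □

It remains to control step 3 of the algorithm. We use the following case of [4, Theorem 2.3]. Suppose an $l\times l\times l$ tensor is a sum of $m$ rank-one terms whose factors have Euclidean norm at most $1$, and each of the three factor matrices has $m$th singular value at least $s$, where $0<s\le1/2$. Given the tensor with entrywise error $\xi\le(s/l)^{c}$, a randomized polynomial-time algorithm finds the terms, up to order, within error $(l/s)^c\xi$ with probability at least $2/3$. Here $c$ is an absolute constant.

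**Lemma 5.** *Suppose that $\|\widehat Z-Z\|_{\max}\le\xi$, $\|\bar O^\top(\widehat r-r)\|_\infty\le\xi$ and $\|\widehat r\|_\infty\le\sigma^{-3}$, where $\xi$ is below a suitable fixed power of $\sigma/l$. Then $O(\log(2/\delta'))$ runs of* `Recover`$(\widehat Z,\widehat r)$ *yield $\widehat\theta$ with $\operatorname{dist}(\widehat\theta,\theta)\lesssim\xi$, with probability at least $1-\delta'$.*

*Proof.* The factors in (6) are non-negative vectors of sum at most $1$. By (16), the cited result applies with $1/s\lesssim1$. The weight $(\beta K)_i$ is the $\ell_1$ norm of the $i$th first factor, so it is at least $s$. With probability $2/3$ we therefore obtain every $\bar o_i$ with error $\lesssim\xi$. The hypotheses on $\widehat r$ then give every $\bar o_i^\top r$ with error $\lesssim\xi$.

Each remaining parameter is computed by a fixed number of matrix sums, products and inversions. The quantities inverted or pseudo-inverted are $\bar O$, $D_\beta$, $1/q_i$, $K$, $T^{-1}$, $T$, $F$ and $D_{\alpha Q}$. Each has full column rank, norm $\lesssim1$ and inverse norm $\lesssim1$. Thus all errors remain $\lesssim\xi$ for $\xi$ in the stated range. The final rounding at most doubles them.

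To amplify, repeat the procedure and keep the answer with the smallest median distance to all the answers. If more than half are accurate, this one has at most three times their error bound. □

**Lemma 6.** *If $t\ge3$ and all emission probabilities $q_i$ of $\theta$ and $\theta'$ are at least $\sigma$, then*

$$\|\Delta(\theta)\|_{\max}\lesssim1/t,\qquad\|\Delta(\theta)-\Delta(\theta')\|_{\max}\lesssim\operatorname{dist}(\theta,\theta')/t.$$

*Proof.* An entry of $\Delta$ is the probability that three given letters begin the output and that $\tau_3=s$ for some $s>t$. For each $s$, this is a sum of at most $s^2$ products $\alpha D_{w_1}T_aD_{w_2}T_*\cdots D_{w_s}\mathbf 1$. Each product has $2s$ parameter factors of norm at most $1$, measuring $\alpha$ in $\ell_1$. Of these, $s-3$ equal $D_\diamond$ and have norm at most $1-\sigma$.

The product is therefore at most $(1-\sigma)^{s-3}$. Replacing one factor at a time shows that it changes by at most $2s(1-\sigma)^{s-4}\operatorname{dist}(\theta,\theta')$. Both bounds follow from

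$$\sum_{s>t}s^3(1-\sigma)^{s-4}\le\frac1t\sum_{s\ge4}s^4(1-\sigma)^{s-4}\lesssim\frac1t .\qquad\square$$

*Proof (of Theorem 1).* The entries of $M$ and $\nu$ are means of variables in $[0,t^2]$. By the Chernoff and Hoeffding bounds, $O(t^4\mu^{-1}\eta^{-2}\log(2kl/\delta))$ examples suffice for the following to hold with probability $1-\delta/2$: each symbol starts at least $n\mu/2$ inputs, and every entry of $\widehat M$, $\widehat\nu$ and $\widehat Z^t$ has error at most $\eta$. Assume this event.

By (2), $r$ is feasible in step 2, and by Lemma 1 its empirical residual is $\lesssim\eta$. The residual of $\widehat r$ is no larger, so $\|M(\widehat r-r)\|_\infty\lesssim\eta$. Lemma 4 gives $\|\bar O^\top(\widehat r-r)\|_\infty\lesssim\eta$.

Let $\xi_j$ be the value of $\|\widehat\Delta-\Delta(\theta)\|_{\max}$ after $j$ rounds of step 3. Lemma 6 gives $\xi_0\lesssim1/t$. As long as Lemma 5 applies, round $j+1$ returns parameters at distance $\lesssim\eta+\xi_j$ from $\theta$. Lemma 6 then gives $\xi_{j+1}\lesssim(\eta+\xi_j)/t$.

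If $t$ and $1/\eta$ exceed a suitable power of $l/\sigma$, it follows by induction that $\xi_{j+1}\le(\eta+\xi_j)/2$ and that Lemma 5 applies in every round. Thus $\xi_j\le\eta+2^{-j}\xi_0$. Since $n\ge1/\eta$, the last round has $\operatorname{dist}(\widehat\theta,\theta)\lesssim\eta$. The rounds fail with total probability at most $\delta/2$. Taking $\eta=(\sigma/l)^c\epsilon/t$ for a large enough constant $c$ gives the parameter bound with the sample size (10).

Finally, the joint law of states and blocks on an input $x$ is a product of $2|x|$ conditional distributions. Replacing them one at a time changes it by at most $2|x|\operatorname{dist}(\widehat\theta,\theta)$ in $\ell_1$. Forgetting the states and concatenating the blocks cannot increase this distance. The hypothesis can be evaluated by dynamic programming on (1). □

## 5 Hardness of Expansions

Noisy parity is the standard source of hardness for probabilistic automata [10] and for HMMs with singular matrices [12]. Those constructions hide a running parity in states that have identical emissions, which Assumption 1 forbids. We hide it in the position of a block boundary instead: the word $abc$ carries the bit $0$ when emitted as $a|bc$, and the bit $1$ when emitted as $ab|c$.

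*Proof (of Theorem 2).* Let $0<\ell_0<\ell_1$ lie in $\Lambda$, and index the secret $\chi$ by $\mathbb Z_d$. For $c\in\mathbb Z_d$ choose a word $z_c$ of length $\ell_0+\ell_1$, with all $d(\ell_0+\ell_1)$ characters distinct. These characters form $\mathcal Y$. For $b\in\{0,1\}$ write $z_c=u_{c,b}\,u'_{c,b}$, where $|u_{c,b}|=\ell_b$.

The FST has $4d$ states and uniform $\alpha$:

- State $\mathrm{head}(c,b)$ emits $u_{c,b}$ and moves to $\mathrm{tail}(c,b)$.
- State $\mathrm{tail}(c,b)$ emits $u'_{c,b}$. On input $a\in\{0,1\}$ it moves to $\mathrm{head}(c+1,b')$, where $b'$ is $b\oplus\chi_ca$, flipped with probability $\vartheta$.

Each input symbol equals $1$ with probability $1/4$. Let $t=2dR$ for an integer $R\ge d$, and define $\vartheta<1/2$ by $(1-2\vartheta)^{t/2}=3/4$.

*The assumptions hold.* The $4d$ blocks are distinct, so $O'$ has orthonormal columns. Up to permutations of rows and columns, $T$ is a direct sum of $2\times2$ matrices whose singular values lie in $\{1,\,1-2\vartheta,\,(1-2\vartheta)/2\}$. All of these are at least $3/8$. Hence Assumptions 1–4 hold with $\sigma=1/(4d)$ and $\mu=1/4$. For fixed $\Lambda$, the number $l$ is polynomial in $d$. We can therefore meet the learner's requirement $t\ge(l/\sigma)^C$ with $R$ polynomial in $d$.

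*Examples can be simulated.* From $\mathrm{head}(c,b)$ the output is $z_c\cdots z_{c+t/2-1}$, regardless of $\chi$. From $\mathrm{tail}(c,b)$ it is

$$y(c,b,b')=u'_{c,b}\;z_{c+1}\cdots z_{c+t/2-1}\;u_{c,b'},$$

where $b'$ is $b\oplus\langle\chi,\bar x\rangle$, flipped with probability $1/8$. Here $\bar x_{c'}$ is the parity of the $R$ symbols $x_{2j+1}$ with $0\le j<t/2$ and $c+j\equiv c'\pmod d$.

The bits of $\bar x$ are independent, and each is within $2^{-R}$ of uniform. So $\bar x$ is within total variation $d2^{-d}$ of uniform. To simulate an example, draw a uniform start state. For a head state, draw $x\sim\mathbb D$ and output the fixed word above. For a tail state, take a noisy parity example, draw $x$ from $\mathbb D$ conditioned on its vector $\bar x$, and compute $b'$ from its label. The conditioning is done by rejection sampling, separately in each group of $R$ symbols. Polynomially many simulated examples are exponentially close in distribution to true ones.

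*A good hypothesis reveals the secret.* Run the learner with $\epsilon=\delta=1/20$, and suppose it succeeds. To predict $\langle\chi,\bar x\rangle$, draw $(c,b)$ uniformly and draw $x$ conditioned on $\bar x$. Choose the $b'$ that maximizes $\widehat{\mathbb P}(y(c,b,b')|x)$, and answer $b\oplus b'$.

The words $y(c,b,b')$ are all distinct, and none can arise from a head state. The two candidates have true probabilities $7/(32d)$ and $1/(32d)$. A wrong answer therefore contributes at least $3/(16d)$ to the $\ell_1$ error at $x$. There are $2d$ pairs $(c,b)$, so on uniform $\bar x$ the predictor errs with probability at most $8\epsilon/3+o(1)=2/15+o(1)$.

For uniform $\bar x$, the predictions at $\bar x$ and $\bar x\oplus e_i$ then sum to $\chi_i$ modulo $2$ with probability at least $11/15-o(1)$. Majority votes over independent repetitions recover $\chi$. □

In these FSTs each block names its state. With alignments, their transition probabilities can be estimated by counting, so the difficulty comes entirely from the missing boundaries.

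## 6 Conclusions

For long i.i.d. inputs, and assuming that noisy parity is hard, we have determined the emission lengths for which full-rank FSTs can be learned without alignments. Deletions can be undone by adding a linear system to a spectral method. Two different positive lengths already suffice to hide a noisy parity.

Our results are theoretical. We have not run experiments or optimized the exponents in Theorem 1. We do not know whether its lower bound on $t$ is necessary, or whether it extends to Markov inputs and to states that never emit. It also remains open whether mixing of the average chain makes all full-rank FSTs with $\Lambda=\{0,1,2\}$ learnable, since the instances of Section 5 are periodic.
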